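# An Elementary Proof of Near-Optimal Subset Selection for Linear Regression under Measurement Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yu and Singh proved that sampling $k$ design points from the solution of a convex relaxation is near-optimal for estimating a linear model. The loss is a factor $1+\epsilon$ with replacement and $O(\log k)$ without. We prove this theorem without matrix concentration. The argument rests on one induction, whose step is the Sherman–Morrison formula with a square completed, and otherwise needs only the inequalities of Jensen and Markov. It also improves $O(\log k)$ to $2(1+\epsilon)$ and saves a factor $1/\epsilon$ in the required budget. Short, complete proofs of the accompanying minimax lower bound and greedy removal guarantee are included.

**Keywords:** A-optimality, subset selection, rank-one updates, sampling without replacement

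## 1 Introduction

Consider the linear regression model

$$y=X\beta+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is known, has full column rank and has rows $x_1,\dots,x_n$. When only $k$ responses can be measured, one has to decide which rows to spend them on. Wang, Yu and Singh [20] solve a convex relaxation of this problem and round its solution, either by sampling or by greedy removal.

The main purpose of this paper is to simplify the proof of their sampling theorem. We also prove the other two theorems in their Section 3, and we keep their theorem numbers and algorithms. The results are as follows:

1. For **sampling with replacement**, the factor $1+\epsilon$ follows from a scalar recursion that bounds the expected inverse of a regularized Gram matrix.

2. For **sampling without replacement**, Jensen's inequality transfers the same bound at the cost of a factor $2$.

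3. For **greedy removal**, a direct perturbation replaces the analysis of the Karush–Kuhn–Tucker (KKT) system. The gain here is smaller, since the rest of the known proof is already short.

Table 1 compares the two proofs of the sampling theorem. No result of [20] is used in our proofs.

**Table 1:** Two analyses of Algorithm 1. Here $B=\max_i\|x_i\|_2$, $\Sigma_*$ is the optimal matrix of the relaxation, and $L=\max_i x_i^\top\Sigma_*^{-1}x_i\le B^2\|\Sigma_*^{-1}\|_2$.

| | Wang, Yu and Singh [20] | This paper |
|---|---|---|
| With replacement | $1+\epsilon$ | $1+\epsilon$ |
| Without replacement | $O(\log k)$ | $2(1+\epsilon)$ |
| Condition on $k$ | $\Omega(\epsilon^{-2}B^2\lVert\Sigma_*^{-1}\rVert_2\log(n/\epsilon))$ | $\Omega(\epsilon^{-1}L\log(p/\epsilon))$ |
| Tools | sparsification lemma, matrix Bernstein, scalar Chernoff | Sherman–Morrison, Jensen, Markov |

### 1.1 Related work

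**Subsampling and matrix concentration.** The proof in [20] follows Spielman and Srivastava [16] and applies the matrix Bernstein inequality. The journal version [21] changes the sampling schemes and still relies on matrix concentration. The shortest earlier route we know is to whiten the rows, quote the matrix Chernoff bound [18], and bound the largest multiplicity as in [20]. That route leaves the difficulty inside the quoted bound, whose usual proofs need Lieb's concavity theorem or the Golden–Thompson inequality. The elementary alternative in [19] goes through symmetrization and a matrix Khintchine inequality.

**Experimental design.** Later algorithms have better guarantees than those of [20]. They use regret minimization [1], proportional volume sampling [13], local search [11] or interlacing polynomials [10]. For example, the factor $k/(k-p+1)$ is attainable with replacement [10, 13]. These results concern other rounding procedures and do not give the guarantee for Algorithm 1.

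**Expected inverses.** The closest predecessor of our induction is Lemma 3.1 of Cohen, Kyng, Pachocki, Peng and Rao [5], who follow an expected inverse through Sherman–Morrison updates. Mourtada and Rosasco [12] use a related leave-one-out argument for ridge regression. Both need a regularizer large enough to control the denominator of the update.

We avoid this requirement with a device from Kalman filtering: the updated covariance is at most the one produced by any suboptimal gain (the Joseph form). Such comparisons give deterministic recursions for expected covariances in [8, 15]. With our gain, one step becomes the second-moment calculation familiar from randomized Kaczmarz and stochastic gradient methods [3, 17]. Our contribution is to combine these ideas in Lemma A.1 and to show that it can replace matrix concentration here.

**Sampling without replacement.** Comparing the two sampling models through Jensen's inequality goes back to Hoeffding [9]; see [7] for matrices. The coupling we use for unequal weights appears in [20] and is studied by Ben-Hamou, Peres and Salez [4]. We bound the conditional expectation of each multiplicity in this coupling, whereas [20] bounds the largest multiplicity.

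## 2 Problem setup and preliminaries

### 2.1 Subset selection models

Fix $p\le k\le n$. An algorithm sees $X$, selects a collection $S$ of $k$ indices (possibly at random), observes their responses with independent noise, and returns an estimate $\hat\beta$. Repeated indices are allowed in model $b=1$ (*with replacement*) and forbidden in model $b=2$ (*without replacement*). Let $\mathcal A_b(k)$ be the class of algorithms for model $b$.

Given $S$, ordinary least squares (OLS) has mean-square error $\sigma^2F(S)$ for every $\beta$, where

$$F(S)=\operatorname{tr}\big[(X_S^\top X_S)^{-1}\big],\qquad X_S^\top X_S=\sum_{i\in S}x_ix_i^\top .$$

Sums over $S$ count multiplicity. The trace of the inverse of a singular matrix is taken to be $+\infty$. Logarithms are natural, and $\preceq$ is the positive semidefinite order.

### 2.2 Two facts about inverses

Let $A\succ0$. The Sherman–Morrison formula states that

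$$(A\pm vv^\top)^{-1}=A^{-1}\mp\frac{A^{-1}vv^\top A^{-1}}{1\pm v^\top A^{-1}v},\tag{2}$$

and $A\pm vv^\top$ is singular exactly when the denominator vanishes.

Since $u^\top A^{-1}u=\max_z(2u^\top z-z^\top Az)$, inversion reverses the order $\preceq$. The same formula gives Jensen's inequality for a random $A\succ0$:

$$(\mathbb EA)^{-1}\preceq\mathbb E[A^{-1}].\tag{3}$$

## 3 Main results

This section states the three theorems. Their proofs are given in full in Appendix A.

### 3.1 Continuous relaxations and the lower bound

Let $\mathcal P_1$ be the set of probability vectors on $[n]$, and let $\mathcal P_2=\{\pi\in\mathcal P_1:\max_i\pi_i\le1/k\}$. Define

$$f_b=\min_{\pi\in\mathcal P_b}\operatorname{tr}\big[\Sigma(\pi)^{-1}\big],\qquad \Sigma(\pi)=\sum_{i=1}^n\pi_ix_ix_i^\top.\tag{4}$$

These are the values $f_{\rm opt}$ and $\tilde f_{\rm opt}(k)$ of [20]. The constraint there is $\sum_i\pi_i\le1$, which gives the same values because adding weight never increases the objective. Throughout, $\pi^*$ is any minimizer for the model under consideration, and $\Sigma_*=\Sigma(\pi^*)$.

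**Theorem 3.1.** *For $b\in\{1,2\}$,*

$$\inf_{A\in\mathcal A_b(k)}\ \sup_\beta\ \mathbb E\|\hat\beta-\beta\|_2^2\ \ge\ \sigma^2f_b/k .$$

### 3.2 The subsampling procedure

> **Algorithm 1** (subsampling, from [20])
>
> 1. Draw $k$ indices from $\pi^*$. If $b=1$, the draws are independent. If $b=2$, each draw follows $\pi^*$ conditioned on avoiding the earlier draws.
> 2. Generate $T$ such samples independently.
> 3. Return a sample $\hat S$ with the smallest value of $F$, together with its OLS estimate $\hat\beta$.

**Theorem 3.2.** *Let $\epsilon\in(0,1/2)$ and $L=\max_ix_i^\top\Sigma_*^{-1}x_i$. Suppose that*

$$k\ge\frac{5L}{\epsilon}\log\frac{50p}{\epsilon^2},\qquad T\ge\frac{10}{\epsilon}\log n.\tag{5}$$

*Then, with probability at least $1-1/n$, the output of Algorithm 1 satisfies, for every $\beta$,*

$$\mathbb E\big[\|\hat\beta-\beta\|_2^2\,\big|\,\hat S\big]\le\begin{cases}(1+\epsilon)\,\sigma^2f_1/k&\text{with replacement},\\ 2(1+\epsilon)\,\sigma^2f_2/k&\text{without replacement}.\end{cases}$$

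This contains Theorem 3.2 of [20]. Indeed, $L\le B^2\|\Sigma_*^{-1}\|_2$ and $50p/\epsilon^2\le(n/\epsilon)^8$. The condition on $k$ therefore follows from $k\ge20\,\epsilon^{-2}B^2\|\Sigma_*^{-1}\|_2\log(n/\epsilon)$, which is the hypothesis of [20] with an explicit constant. The order of $T$ is unchanged.

The idea of the proof is to bound the expected inverse of the sampled matrix and apply Markov's inequality. That matrix may be singular, so we first add $\lambda\Sigma_*$ to it. We show that $s+L\log(s/\lambda)$ independent draws bring the expected inverse below $\Sigma_*^{-1}/s$. The cost of a small $\lambda$ is only logarithmic, so we can take $\lambda$ small enough to remove it with a second use of Markov's inequality.

### 3.3 The greedy removal procedure

> **Algorithm 2** (greedy removal, from [20]; $b=2$)
>
> 1. Start from $S=\{i:\pi_i^*>0\}$.
> 2. While $|S|>k$, delete an index $i$ that minimizes $F(S\setminus\{i\})$.
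> 3. Return the final set $\hat S$, together with its OLS estimate.

Let $D=p(p+1)/2$ be the dimension of the space $\mathbb S^p$ of symmetric $p\times p$ matrices. The general position assumption of [20] has the following coordinate-free form.

**Assumption 3.1.** *For any $D+1$ distinct indices $i$, the pairs $(x_ix_i^\top,1)$ are linearly independent in $\mathbb S^p\times\mathbb R$.*

**Theorem 3.3.** *If $k>p$ and Assumption 3.1 holds, the output of Algorithm 2 satisfies*

$$F(\hat S)\le\Big(1+\frac{p(p+1)}{2(k-p+1)}\Big)\frac{f_2}{k}.$$

The proof has two parts. First, at most $D$ weights lie strictly between $0$ and $1/k$, since otherwise we could add a multiple of $I$ to $\Sigma_*$ at no cost. This is a Carathéodory-type argument, of a kind standard in optimal design [14]. Second, greedy removal never increases $(|S|-p+1)F(S)$. That part is due to de Hoog and Mattheij [6] and Avron and Boutsidis [2], and we reproduce its proof.

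## 4 Discussions

### 4.1 Where the simplification comes from

The proof in [20] shows that a single sample is very likely to approximate $\Sigma_*$ from both sides in every direction. We do not obtain this intermediate statement, and the theorem does not need it. Algorithm 1 keeps the best of $T$ samples, so it suffices to bound one trace with probability $\Omega(\epsilon)$.

The obstacle to a first-moment proof is the random denominator in (2). Bounding it by its worst case $1+L/\lambda$ requires $\lambda\gtrsim L/\epsilon$, while our removal of the regularizer requires $\lambda\lesssim\epsilon^2k/p$. Together these would cost an extra factor of $p$ in the budget. Completing the square eliminates the denominator. The resulting bound is affine in the current inverse, so expectations pass through it for every $\lambda>0$.

### 4.2 On the condition on $k$ without replacement

The statement of Theorem 3.2 in [20] defines $\Sigma_*$ only through the relaxation over $\mathcal P_1$. For sampling without replacement, its proof uses the minimizer over $\mathcal P_2$ and applies the condition on $k$ to that minimizer. We follow the proof, and the following example shows that this reading is necessary.

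Take the rows $e_1,\dots,e_p$ and $k^2$ zero rows, with $\epsilon=1/4$, $k=\lceil Cp\log p\rceil$ and $p\to\infty$. The minimizer over $\mathcal P_1$ has matrix $I/p$, so the condition computed from it holds for a large constant $C$. Its support is too small to supply $k$ distinct rows. One minimizer over $\mathcal P_2$ gives weight $1/k$ to each $e_j$ and spreads the rest evenly over the zero rows.

Generate a sample from the latter as the first $k$ arrivals among independent exponential clocks with rates $\pi_i^*$. By time $4k$, at least $k$ zero rows have arrived with probability $1-e^{-\Omega(k)}$, whereas all the $e_j$ have arrived with probability only $(1-e^{-4})^p$. Hence all $T=\Theta(\log n)$ samples are singular with probability tending to one.

## A Technical proofs

### A.1 Proof of Theorem 3.1

We use the standard comparison with a Bayes risk. Fix an algorithm in $\mathcal A_b(k)$, and let $k\pi_i$ be the expected multiplicity of $i$ in $S$. Then $\pi\in\mathcal P_b$ and $\mathbb E[X_S^\top X_S]=k\Sigma(\pi)$.

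For $\gamma>0$, draw $\beta\sim\mathcal N(0,\sigma^2\gamma^{-1}I)$ independently of the algorithm's randomness. Given that randomness and the responses, $\beta$ is Gaussian with covariance $\sigma^2(X_S^\top X_S+\gamma I)^{-1}$. No estimate has conditional mean-square error below the trace of this matrix. Hence, by (3),

$$\sup_\beta\mathbb E\|\hat\beta-\beta\|_2^2\ \ge\ \sigma^2\,\mathbb E\operatorname{tr}\big[(X_S^\top X_S+\gamma I)^{-1}\big]\ \ge\ \sigma^2\operatorname{tr}\big[(k\Sigma(\pi)+\gamma I)^{-1}\big].$$

As $\gamma\downarrow0$, the right side tends to $\sigma^2\operatorname{tr}[\Sigma(\pi)^{-1}]/k\ge\sigma^2f_b/k$. ∎

### A.2 Proof of results for subsampling

Put $v_i=\Sigma_*^{-1/2}x_i$ and $M_S=\sum_{i\in S}v_iv_i^\top$. Then

$$\sum_i\pi_i^*v_iv_i^\top=I,\qquad\|v_i\|_2^2\le L,\qquad F(S)=\operatorname{tr}(\Sigma_*^{-1}M_S^{-1}).$$

Taking the trace of the first identity shows that $L\ge p\ge1$.

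**Lemma A.1.** *Let $S=(i_1,\dots,i_k)$ be drawn from $\pi^*$ with replacement. If $\lambda,s>0$ and $k\ge s+L\log(s/\lambda)$, then*

$$\mathbb E\big[(\lambda I+M_S)^{-1}\big]\preceq I/s .$$

*Proof.* Let $R\succ0$, let $v,g$ be vectors, and put $q=1+v^\top Rv$. By (2), $(R^{-1}+vv^\top)^{-1}=R-Rvv^\top R/q$. Adding the positive semidefinite matrix $q(g-Rv/q)(g-Rv/q)^\top$ gives

$$(R^{-1}+vv^\top)^{-1}\preceq(I-gv^\top)R(I-vg^\top)+gg^\top.\tag{6}$$

Let $R_t=(\lambda I+\sum_{r\le t}v_{i_r}v_{i_r}^\top)^{-1}$, and define

$$a_0=\lambda,\qquad\eta_t=\frac1{a_t+L}\in(0,1),\qquad a_{t+1}=\frac{a_t}{1-\eta_t}.$$

We show by induction that $\mathbb ER_t\preceq I/a_t$. This is clear for $t=0$. For the step, apply (6) with $R=R_t$, $v=v_{i_{t+1}}$ and $g=\eta_tv$. Since $R_t$ is independent of $v$,

$$\begin{aligned}\mathbb E[R_{t+1}\mid v]&\preceq\frac1{a_t}(I-\eta_tvv^\top)^2+\eta_t^2vv^\top\\&=\frac1{a_t}\Big(I-2\eta_tvv^\top+\eta_t^2(\|v\|_2^2+a_t)vv^\top\Big)\ \preceq\ \frac1{a_t}(I-\eta_tvv^\top).\end{aligned}$$

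Since $\mathbb E[vv^\top]=I$, averaging over $v$ gives $\mathbb ER_{t+1}\preceq(1-\eta_t)I/a_t=I/a_{t+1}$.

It remains to check that $a_k\ge s$. We have $a_{t+1}-a_t\ge\eta_ta_t$ and $\log(a_{t+1}/a_t)\ge\eta_t$. So $a_t+L\log a_t$ grows by at least $\eta_t(a_t+L)=1$ at each step, and

$$a_k+L\log a_k\ \ge\ k+L\log\lambda\ \ge\ s+L\log s.$$

The function $a\mapsto a+L\log a$ is increasing, so $a_k\ge s$. ∎

The next lemma transfers this bound to the second model.

**Lemma A.2.** *Suppose $\max_i\pi_i^*\le1/k$. Let $S$ and $J$ be samples of size $k$ from $\pi^*$, drawn with and without replacement respectively. For every $\lambda>0$,*

$$\mathbb E\big[(\lambda I+2M_J)^{-1}\big]\preceq\mathbb E\big[(\lambda I+M_S)^{-1}\big].$$

*Proof.* Draw $J=(j_1,\dots,j_k)$ first, and build $S$ from it in $k$ steps. Suppose the indices used so far form the set $U=\{j_1,\dots,j_m\}$, which is initially empty. Repeat each $i\in U$ with probability $\pi_i^*$, and take $j_{m+1}$ with the remaining probability $1-\pi^*(U)$.

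The earlier steps have looked only at $j_1,\dots,j_m$. Given those steps, $j_{m+1}$ therefore equals $i\notin U$ with probability $\pi_i^*/(1-\pi^*(U))$. Thus each step has conditional law $\pi^*$, and $S$ is a sample with replacement.

Now condition on $J$. Indices outside $J$ never occur in $S$. An index $i\in J$ enters as a new index at most once, and at each step it is repeated with probability at most $\pi_i^*$. Its expected multiplicity is thus at most $1+k\pi_i^*\le2$. Hence $\mathbb E[M_S\mid J]\preceq2M_J$, and (3) gives

$$(\lambda I+2M_J)^{-1}\preceq\big(\lambda I+\mathbb E[M_S\mid J]\big)^{-1}\preceq\mathbb E\big[(\lambda I+M_S)^{-1}\,\big|\,J\big].$$

Taking expectations proves the lemma. ∎

*Proof of Theorem 3.2.* Set

$$\delta=\epsilon/5,\qquad s=(1-\delta)k,\qquad\lambda=\delta^2s/(2p).$$

The first condition in (5) says exactly that $k\ge s+L\log(s/\lambda)$. Let $S$ be one sample in model $b\in\{1,2\}$, and put $R=(\lambda I+bM_S)^{-1}$. Lemma A.1, together with Lemma A.2 when $b=2$, gives $\mathbb ER\preceq I/s$. Since $\operatorname{tr}\Sigma_*^{-1}=f_b$, Markov's inequality yields

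$$\Pr\Big[\operatorname{tr}(\Sigma_*^{-1}R)>\frac{f_b}{(1-\delta)s}\Big]\le1-\delta,\qquad\Pr[\lambda\operatorname{tr}R>\delta]\le\frac{\lambda p}{\delta s}=\frac\delta2 .$$

With probability at least $\delta/2=\epsilon/10$, neither event occurs. In that case $\lambda R\preceq\delta I$, so $bM_S=R^{-1}-\lambda I\succeq(1-\delta)R^{-1}$. Thus $M_S$ is invertible, and

$$F(S)\le\frac b{1-\delta}\operatorname{tr}(\Sigma_*^{-1}R)\le\frac{b\,f_b}{(1-\delta)^3k}\le b(1+\epsilon)\frac{f_b}k .$$

The last step uses $(1-\delta)^3(1+\epsilon)\ge(1-3\epsilon/5)(1+\epsilon)\ge1$.

The probability that all $T$ samples violate this bound is at most $(1-\epsilon/10)^T\le1/n$. Algorithm 1 returns the best sample, and its mean-square error is $\sigma^2F(\hat S)$. ∎

### A.3 Proof of results for greedy removal

*Proof of Theorem 3.3.* Suppose that $D+1$ indices satisfy $0<\pi_i^*<1/k$. By Assumption 3.1, their pairs $(x_ix_i^\top,1)$ form a basis of $\mathbb S^p\times\mathbb R$. So some vector $h$ supported on these indices has $\sum_ih_ix_ix_i^\top=I$ and $\sum_ih_i=0$. For small $t>0$, the vector $\pi^*+th$ lies in $\mathcal P_2$ and has matrix $\Sigma_*+tI$, which contradicts optimality.

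At most $k$ weights equal $1/k$, so the support $S_0$ of $\pi^*$ has $|S_0|\le k+D$. The constraint $\pi_i^*\le1/k$ also gives $|S_0|\ge k$ and $X_{S_0}^\top X_{S_0}\succeq k\Sigma_*$. Hence $F(S_0)\le f_2/k$.

Now consider a removal step from a set $S$ with $|S|=m>k$ and $F(S)<\infty$. Put $R=(X_S^\top X_S)^{-1}$ and $\ell_i=x_i^\top Rx_i\in[0,1]$ for $i\in S$. Then

$$\sum_{i\in S}(1-\ell_i)=m-p>0,\qquad\sum_{i\in S}\|Rx_i\|_2^2=F(S).$$

By (2), deleting $i$ increases $F$ by $\|Rx_i\|_2^2/(1-\ell_i)$ if $\ell_i<1$, and makes $F$ infinite otherwise. The smallest increase $\Delta$ is therefore finite and satisfies $\Delta(1-\ell_i)\le\|Rx_i\|_2^2$ for every $i\in S$. Summing over $i$ gives $(m-p)\Delta\le F(S)$, that is,

$$(m-p)\big(F(S)+\Delta\big)\le(m-p+1)F(S).$$

So $(|S|-p+1)F(S)$ never increases during the algorithm, and

$$F(\hat S)\le\frac{|S_0|-p+1}{k-p+1}\,F(S_0)\le\Big(1+\frac D{k-p+1}\Big)\frac{f_2}k .\qquad∎$$
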